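# A Short Proof of Turing Complete Neural Computation Based on Synaptic Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cabessa proved that every deterministic counter machine with binary input can be simulated in real time by a rational-weighted recurrent neural network that keeps the state and the counters in synaptic weights. The network is paced by an external clock signal, and the weights are updated by two rules of spike-timing-dependent plasticity (STDP). We give a simpler construction and a short, complete proof of its correctness. The neuron model, the STDP rules, the input protocol and the synaptic encodings are unchanged, and the original bounds on size and time are met. Six cells store the input directly in reading order, a single kind of circuit updates both the state and the counters, and $\epsilon$-transitions need no mechanism of their own.

## Introduction

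How much circuitry does a neural network need in order to compute with its synapses? Can that circuitry be written down in full and checked by hand?

Networks of threshold cells, introduced by McCulloch and Pitts [1], have the power of finite automata [2, 3]. Siegelmann and Sontag showed that analog cells with rational weights suffice to simulate Turing machines [4], and more economical constructions followed [5, 6]. All of these networks hold the simulated configuration in their activation values.

Cabessa [7] placed the state and the counters of a $k$-counter machine in $k+1$ synaptic weights instead. His main theorem says that STDP can update these weights so as to follow the machine in real time. Later work treats universal computation in other models, including neuromorphic circuits [8], plastic neuronal assemblies [9], and integrate-and-fire circuits for the $\lambda$-calculus [10]. We know of no proof of Cabessa's theorem besides the original.

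The original network has five kinds of modules. It pushes the input onto a stack and then reverses that stack. In each step it first attempts an $\epsilon$-transition. If this fails, it pops a letter and makes a second attempt. The proof separates the two cases and tracks the subsequence of letters consumed.

We prove the theorem with a different network, in the same model and for the same notion of simulation. Three observations shorten the argument.

1. A cell that holds the current place value lets the input be stored in reading order. Nothing has to be reversed.
2. The next letter can be inspected without being removed. All transitions can therefore be tested at once, and only the selected one consumes a letter.
3. A spike travelling along a line wired with period three strengthens a synapse in one direction of travel and weakens it in the other. This one circuit serves the state and all the counters.

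The proof, including the verification of every circuit, then consists of a geometric sum, a four-row table and an observation about residues modulo 3. Table 1 compares the constructions.

| | Cabessa [7] | This paper |
|---|---|---|
| Kinds of modules | 5 | 3 |
| Internal cells of the input modules | 39 | 6 |
| Internal cells in total | $6n+12k+35+4\lvert T\rvert$ | $7n+8k+6+\lvert T\rvert$ |
| Attempts per machine step | up to 2 | 1 |
| Sufficient pause after an input of length $m$ | $3m+4$ | $2$ |
| Sufficient pause between clock signals | $3n+14$ | $3n+7$ |

**Table 1.** The two simulations of a machine with $n$ states, $k$ counters and transition set $T$. The counts for [7] are the sums of the module sizes given there. If all states are reachable, then $|T|\ge n-1$ and our total is the smaller one.

Several ingredients are borrowed. The synaptic encodings, the analog cell that reads the state weight, the detection of transitions, and the delay chains that spend three time steps per unit of state change come from [7]. The use of one cell per transition goes back to Minsky [3]. Cantor-type codes for words, and the use of saturation to multiply an analog value by a bit, come from [4]. Keeping a place value in order to append digits is standard positional arithmetic.

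## Materials and methods

### Recurrent Neural Networks

We use the model of [7]. A network has Boolean input cells and finitely many internal cells, which start at $0$ and are updated synchronously. The value of an internal cell at time $t+1$ is obtained by applying one of the functions

$$
\theta(x)=[x\ge 1],\qquad \sigma(x)=\min(1,\max(0,x))
$$

to a rational affine combination of the cell values at time $t$. Here $[P]$ is $1$ if $P$ holds and $0$ otherwise. Cells using $\theta$ are *Boolean*, and cells using $\sigma$ are *analog*. A cell *spikes* when its value is $1$. In an equation $x'=f(\cdots)$, the left side is taken at time $t+1$ and the right side at time $t$.

Some designated synapses are plastic, and all other weights are constant. For a plastic synapse from $x$ to $y$, we call $(\lfloor x\rfloor,\lfloor y\rfloor)$ its *spike pair* and write it as $00$, $01$, $10$ or $11$. Put

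$$
D(t)=\lfloor y(t+1)\rfloor\lfloor x(t)\rfloor-\lfloor y(t)\rfloor\lfloor x(t+1)\rfloor .
$$

We shall need only the following values.

| Change of spike pair | $10\to01$ | $01\to10$ or $11\to10$ | $11\to11$, or from or to $00$ |
|---|---|---|---|
| $D$ | $+1$ | $-1$ | $0$ |

The first STDP rule has rational parameters $\eta>0$ and $0<a_{min}<a_{max}<1$. It updates the weight $w$ by

$$
w'=\min\bigl(a_{max},\max(a_{min},\,w+\eta D)\bigr). \tag{1}
$$

The second rule applies to synapses between Boolean cells:

$$
w'=\begin{cases}(1+w)/2 & \text{if } D=1,\\ \max(2w-1,0) & \text{if } D=-1,\\ w & \text{if } D=0.\end{cases} \tag{2}
$$

A state $q$ and a counter value $c$ are encoded by the levels

$$
s_q=a_{min}+q\eta,\qquad r_c=1-2^{-c}.
$$

Rule (1) takes $s_q$ to $s_{q+D}$ whenever both lie in $[a_{min},a_{max}]$. Rule (2) takes $r_c$ to $r_{\max(c+D,0)}$. Our plastic weights start at $s_0$ or $r_0$, so they always lie in $[0,1)$.

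### Counter Machines

A *$k$-counter machine* $\mathcal C$, with $k\ge1$, has states $Q=\{0,\dots,n-1\}$ and a set $T$ of transitions

$$
\tau=(q,a,\beta,\hat q,o)\in Q\times\{0,1,\epsilon,\dashv\}\times\{0,1\}^k\times Q\times\{-1,0,1\}^k .
$$

A *configuration* $(q,v,c)$ consists of a state, the unread input $v\in\{0,1\}^*$, and counter values $c\in\mathbb N^k$.

The label $0$ or $1$ *fits* $v$ if it is the first letter of $v$. The label $\epsilon$ fits every word, and the end test $\dashv$ fits only the empty word. The transition $\tau$ above *applies* to a configuration if its state is $q$, the label $a$ fits $v$, and $\beta_j=[c_j>0]$ for all $j$. Its effect is to change the state to $\hat q$, replace each $c_j$ by $\max(c_j+o_j,0)$, and delete the first letter of $v$ if $a\in\{0,1\}$. We write

$$
\Delta_0(\tau)=\hat q-q,\qquad \Delta_j(\tau)=o_j\quad(1\le j\le k).
$$

Machines are deterministic: at most one transition applies to any configuration. Hence $|T|\le 3n2^k$. The *computation* on a word $u$ is the sequence of configurations $\gamma_0=(0,u,\mathbf 0),\gamma_1,\dots$, which halts when no transition applies.

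The binary-input machines of [7] are those that do not use $\dashv$. We allow this label for the sake of Corollary 1, as explained in the Discussion.

## Results

### Construction

Fix a machine $\mathcal C$. We assume $s_{n-1}\le a_{max}$, which just says that rule (1) has enough levels to encode the states.

As in [7], the network $\mathcal N$ has four input cells $in_0$, $in_1$, $end$ and $tic$. Its internal cells form an input module, $k+1$ register modules and a detection module. The detection module contains two clock cells $\kappa_1,\kappa_2$ and one *detection cell* $d_\tau$ for each $\tau\in T$.

**Word encoding.** A word $v=a_0\cdots a_{m-1}$ is represented by

$$
\langle v\rangle=\sum_{t<m}\tfrac23\,a_t3^{-t}+\tfrac12\,3^{-m}. \tag{3}
$$

The empty word has code $\frac12$, and $\langle av\rangle=(2a+\langle v\rangle)/3$. So all codes lie in $(0,1)$. A word begins with $0$ exactly when its code is at most $\frac13$, and with $1$ exactly when its code is at least $\frac23$. Deleting a first letter $a$ changes the code $z$ to $3z-2a$.

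**Input module.** For $a\in\{0,1\}$, let $P_a$ be the sum of the cells $d_\tau$ whose transition has label $a$. The module has six analog cells:

$$
\begin{aligned}
g'&=\sigma\bigl(in_0+in_1+\tfrac13(g-1)\bigr), & z'&=\sigma\bigl(z+\tfrac23\ell_1+\tfrac12\ell_e+2p_0-2p_1\bigr),\\
\ell_1'&=\sigma(in_1-g), & p_0'&=\sigma(P_0+z-1),\\
\ell_e'&=\sigma(end-g), & p_1'&=\sigma(P_1-z).
\end{aligned} \tag{4}
$$

The cell $z$ holds the code of the unread input. The cells $g,\ell_1,\ell_e$ load it, and $p_0,p_1$ delete letters from it.

**Register modules.** Register $0$ holds the state, and register $j\ge1$ holds counter $j$. Put $m_0=n-1$, and $m_j=1$ for $j\ge 1$. Register $j$ has a line of cells $b_{j,i}$, indexed by the integers $i$ with $0<|i|\le 3m_j$:

$$
b_{j,i}'=\theta\Bigl(b_{j,\,i+\operatorname{sgn}i}+\sum_{\tau:\;3\Delta_j(\tau)=i}d_\tau\Bigr). \tag{5}
$$

Cells with indices out of range are read as $0$. Thus $d_\tau$ places a spike at position $3\Delta_j(\tau)$, and the spike travels towards $0$. Put

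$$
X_j=\sum_{i\equiv2\ (\mathrm{mod}\ 3)}b_{j,i},\qquad Y_j=\sum_{i\equiv1\ (\mathrm{mod}\ 3)}b_{j,i}.
$$

The line drives two cells $x_j,y_j$, which are joined by a plastic synapse of weight $w_j$:

$$
\begin{aligned}
x_0'&=\theta(X_0+tic), & y_0'&=\sigma(w_0x_0+Y_0),\\
x_j'&=\theta(X_j+\kappa_1+\kappa_2), & y_j'&=\theta\bigl(w_jx_j+Y_j+\kappa_1+\tfrac12\kappa_2\bigr)\qquad(j\ge1).
\end{aligned} \tag{6}
$$

The weight $w_0$ starts at $s_0$ and obeys rule (1). The weights $w_1,\dots,w_k$ start at $r_0=0$ and obey rule (2).

**Detection module.** The clock cells and the *comparators* $h_0$, $h_1$, $e_q$ ($q\in Q$) are given by

$$
\begin{gathered}
\kappa_1'=\theta(tic),\qquad \kappa_2'=\theta(\kappa_1),\\
h_0'=\theta\bigl(\kappa_2+\tfrac13-z\bigr),\qquad h_1'=\theta\bigl(\kappa_2+z-\tfrac23\bigr),\qquad e_q'=\theta(\kappa_2+y_0-s_q).
\end{gathered} \tag{7}
$$

We use the abbreviations $e_n=0$, $h_\epsilon=1$ and $h_\dashv=1-h_0-h_1$. For $\tau=(q,a,\beta,\hat q,o)$, let

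$$
d_\tau'=\theta\Bigl((e_q-e_{q+1})-(1-h_a)-\sum_{j:\,\beta_j=0}y_j-\sum_{j:\,\beta_j=1}(1-y_j)\Bigr), \tag{8}
$$

where $j$ ranges over $1,\dots,k$. The first term is at most $1$, and every subtracted term is nonnegative. So $d_\tau'=1$ exactly when $e_q-e_{q+1}=1$, $h_a=1$ and $(y_1,\dots,y_k)=\beta$.

**Assembling the modules.** Equations (4)–(8) specify $\mathcal N$ completely. The input module has $6$ cells, the registers have $6(n-1)+6k+2(k+1)$, and the detection module has $n+4+|T|$. The total is $7n+8k+6+|T|=\mathcal O(n2^k)$.

Each detection cell has at most $k+4$ incoming and $k+2$ outgoing synapses, and there are $\mathcal O(n+k)$ other synapses. This gives $\mathcal O(nk2^k)$ synapses. Both asymptotic bounds are those of [7].

### Turing completeness

A word $u=a_0\cdots a_{m-1}$ is presented as in [7]. The cell $in_{a_t}$ spikes at time $t$ for $t<m$, and $end$ spikes at time $m$. After $K'$ silent steps, $tic$ spikes repeatedly with pauses of $K$ steps, that is, at the times

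$$
t_i=m+1+K'+i(K+1),\qquad i\ge0 .
$$

There are no other input spikes. We call the interval $[t_i,t_{i+1})$ *round $i$*.

The network *simulates $\mathcal C$ in real time* if the following conditions hold for every input word and every configuration $\gamma_i=(q,v,c)$ of its computation. They are Conditions (6)–(8) of [7].

- *State:* $w_0(t_i-1)=s_q$.
- *Symbol:* if $\mathcal C$ takes a transition from $\gamma_i$, then exactly one detection cell spikes in round $i$, and it carries the label of that transition.
- *Counter values:* $w_j(t_i-1)=r_{c_j}$ for $1\le j\le k$.

We prove a stronger invariant. Say that $\mathcal N$ *rests in* $(q,v,c)$ when

$$
w_0=s_q,\qquad w_j=r_{c_j}\ \ (1\le j\le k),\qquad z=\langle v\rangle,
$$

and every internal cell other than $z$ is $0$.

**Theorem 1.** *Let $\mathcal C$ be a deterministic $k$-counter machine with binary input and $n$ states, and suppose that $a_{min}+(n-1)\eta\le a_{max}$. For all $K'\ge2$ and $K\ge3n+7$, the network $\mathcal N$ given by (4)–(8) simulates $\mathcal C$ in real time. Moreover, $\mathcal N$ rests in $\gamma_i$ at time $t_i-1$, and $d_\tau$ spikes in round $i$ if and only if $\tau$ applies to $\gamma_i$.*

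*Proof.* We begin with two facts that can be read off the equations. First, a resting network does not change while its inputs are silent. Second, in the sequence of layers

$$
tic\ \to\ \kappa_1\ \to\ \kappa_2\ \to\ \text{comparators}\ \to\ \text{detection cells}\ \to\ p_0,p_1, \tag{9}
$$

if one layer is zero at time $t$, then the next is zero at time $t+1$. Indeed, the quantity added to $\kappa_2$ in each comparator is less than $1$, a detection cell needs some $e_q$ to spike, and $0\le z\le1$.

*Loading.* Up to time $t_0$, all internal cells in (9) are zero. Hence so are the cells of the registers, and no weight changes.

For $t<m$ we have $g(t+1)=(g(t)+2)/3$. So $g(t)=1-3^{-t}$ for $t\le m$, and $g(t)=0$ afterwards. It follows that

$$
\ell_1(t+1)=a_t3^{-t}\quad(t<m),\qquad \ell_e(m+1)=3^{-m},
$$

and that these two cells are zero at all other times. The cell $z$ therefore adds up the terms of (3), whose partial sums lie in $[0,1)$. Thus $\mathcal N$ rests in $\gamma_0$ from time $m+2\le t_0-1$ to time $t_0$.

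*Reading.* Suppose that $\mathcal N$ rests in $\gamma=(q,v,c)$ at the start of a round, and count time from that moment, so that $tic(0)=1$. During the next four steps, $z$ and the weights are constant. The other internal cells take the following values, and those not listed are zero.

| Time | Values |
|---|---|
| 1 | $\kappa_1=1$ and $x_0=1$ |
| 2 | $\kappa_2=1$ and $y_0=s_q$; for $j\ge1$, $x_j=y_j=1$ |
| 3 | $e_0=\dots=e_q=1$; for $a\in\{0,1\}$, $h_a=[a\text{ fits }v]$; for $j\ge1$, $x_j=1$ and $y_j=[c_j>0]$ |
| 4 | $d_\tau=[\tau\text{ applies to }\gamma]$ |

Each row follows from the preceding one by substitution in (4)–(8). For $j\ge1$ we use

$$
y_j(3)=\theta\bigl(r_{c_j}+\tfrac12\bigr)=[c_j>0],\qquad y_j(4)=\theta(r_{c_j})=0 .
$$

For the last row, note that at time $3$ the only nonzero difference $e_i-e_{i+1}$ is the one with $i=q$, and that $h_a=[a\text{ fits }v]$ for all four labels.

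The same rows show, step by step, that the weights do not move. The spike pair of register $0$ runs through $00,10,00,00,00$, because $s_q<1$. The pair of a nonzero counter runs through $00,00,11,11,00$. In both cases $D=0$ throughout. The pair of a zero counter runs through $00,00,11,10,00$. Here $D=-1$ once, and rule (2) leaves the weight $0$ unchanged.

By (9), the clock cells, comparators and detection cells are zero from time $5$ until the next round begins. If no transition applies, the network already rests in $\gamma$ at time $4$. Otherwise exactly one transition $\tau$ applies, and we follow its effect.

*Writing.* If $\tau$ has label $0$, then $p_0(5)=\langle v\rangle$ and $p_1(5)=0$, so $z(6)=3\langle v\rangle$. If it has label $1$, then $p_0(5)=0$ and $p_1(5)=1-\langle v\rangle$, so $z(6)=3\langle v\rangle-2$. For the other labels, both cells stay zero and $z$ is unchanged. From time $6$ on, therefore, $p_0=p_1=0$ and $z$ holds the code of the new unread input.

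Now fix a register $j\in\{0,\dots,k\}$ and put $\Delta=\Delta_j(\tau)$. If $\Delta=0$, the register stays silent. Otherwise a single spike enters its line at position $3\Delta$ at time $5$. It moves one position towards $0$ per step and disappears after reaching $\pm1$. Modulo $3$, its positions repeat the pattern $0,2,1$ if $\Delta>0$, and the pattern $0,1,2$ if $\Delta<0$.

From time $4$ on, the terms $tic,\kappa_1,\kappa_2$ in (6) vanish. Since $0\le w_jx_j<1$, the spike pair at time $t+1$ is then $(X_j(t),Y_j(t))$. So the pair is $00$ at times $4$ and $5$, and from time $6$ it runs through $|\Delta|$ copies of the block

$$
00,\,10,\,01\quad\text{if }\Delta>0,\qquad\qquad 00,\,01,\,10\quad\text{if }\Delta<0,
$$

after which it remains $00$. Each block contains one step with $D=\operatorname{sgn}\Delta$, and all other steps have $D=0$.

For $j=0$, the weight therefore moves from $s_q$ to $s_{\hat q}$ through the intermediate levels, all of which lie in $[a_{min},a_{max}]$. For $j\ge1$, it moves from $r_{c_j}$ to $r_{\max(c_j+o_j,0)}$. The line and $x_j$ are zero from time $6+3|\Delta|$ on, and $y_j$ is zero at most one step later. Since $|\Delta|\le n$, the network rests in the successor of $\gamma$ by time $3n+7\le K$, and it stays at rest through time $K+1$.

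*Conclusion.* Loading shows that $\mathcal N$ rests in $\gamma_0$ at times $t_0-1$ and $t_0$. By induction, using reading and writing, it rests in $\gamma_i$ at times $t_i-1$ and $t_i$ for every configuration of the computation. This gives the state and counter conditions. The reading step identifies the detection cells that spike in round $i$, which gives the symbol condition and the last assertion. $\square$

To recognize languages, designate a state $acc$. A network of the form (4)–(8) *accepts* $u$ if some round has no detection spike, and the first such round begins with $w_0=s_{acc}$.

We use the classical universality of two counters [3], [11, Section 8.5] in the following form. For every recursively enumerable $L\subseteq\{0,1\}^*$, there is a deterministic 2-counter machine with end tests that halts in a designated state exactly on the words of $L$.

**Corollary 1.** *A language $L\subseteq\{0,1\}^*$ is recursively enumerable if and only if it is the set of words accepted by a network of the form (4)–(8), with end tests allowed.*

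*Proof.* If $L$ is recursively enumerable, take a 2-counter machine as above and choose $\eta$ with $s_{n-1}\le a_{max}$. By Theorem 1, its network accepts exactly $L$. Conversely, all values and weights of a network are rational and can be computed exactly, step by step. So the set of accepted words is recursively enumerable. $\square$

### Example

Table 2 shows one round, computed by hand from (4)–(8). We take $k=1$ and $a_{min}=\eta=0.1$. The machine is in state $2$, its unread input is the one-letter word $1$, and its counter equals $2$. The transition reads the letter, moves to state $1$ and increments the counter.

| Time | $z$ | $(x_0,y_0)$ | $w_0$ | $(x_1,y_1)$ | $w_1$ |
|---|---|---|---|---|---|
| 0 | 5/6 | (0, 0) | 0.3 | (0, 0) | 3/4 |
| 1 | 5/6 | (1, 0) | 0.3 | (0, 0) | 3/4 |
| 2 | 5/6 | (0, 0.3) | 0.3 | (1, 1) | 3/4 |
| 3 | 5/6 | (0, 0) | 0.3 | (1, 1) | 3/4 |
| 4, 5 | 5/6 | (0, 0) | 0.3 | (0, 0) | 3/4 |
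| 6 | 1/2 | (0, 0) | 0.3 | (0, 0) | 3/4 |
| 7 | 1/2 | (0, 1) | 0.3 | (1, 0) | 3/4 |
| 8 | 1/2 | (1, 0) | 0.2 | (0, 1) | 7/8 |
| 9 | 1/2 | (0, 0.2) | 0.2 | (0, 0) | 7/8 |
| 10 | 1/2 | (0, 0) | 0.2 | (0, 0) | 7/8 |

**Table 2.** One simulated transition. The detection cell spikes at time 4, and the network rests again at time 10.

## Discussion

Theorem 1 of [7] is phrased in terms of the network produced by that paper's Algorithm 1. We have replaced the algorithm by (4)–(8) and obtained the same conclusion for every machine it covers. The pauses specified there, $K'\ge3m+4$ and $K\ge17+3(n-1)$, satisfy our hypotheses, so the same input streams can be used. We make no claim about the original wiring.

The simplification does not move information from synapses back into neurons. Between rounds, every internal cell except the input store $z$ is zero, so the state and the counters are held only in the $k+1$ plastic weights. These weights also stay constant while they are read. The zero test of [7] raises a nonzero weight and then lowers it again, a fluctuation described there as unavoidable. Starting the test with simultaneous presynaptic and postsynaptic spikes removes it.

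The end test is optional in Theorem 1, but it is needed to reach all recursively enumerable languages without recoding the input. Suppose that a deterministic machine without end tests accepts by consuming its input and halting in a final state, as in [7]. If it accepts $0^N$, then it halts on each $0^m$ with $m<N$, at the point where it would have read the next letter. Every infinite subset of $0^*$ that it recognizes is therefore decidable. The textbook model [11] avoids this restriction with an end marker, and our label $\dashv$ plays that role.

The idealizations of the original model remain. Arithmetic is exact, rule (2) offers infinitely many levels, only designated synapses are plastic, and the clock signal comes from outside. The unread input is also still kept in an activation value. Whether it too can be stored in synapses, a question raised in [7], is not addressed here.
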